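\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bint}{\beta_{\mathrm{int}}}
\newcommand{\gint}{\gamma_{\mathrm{int}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A Proof of the Fundamental Limits on Hyperpolarizabilities\\ by Truncated Perturbation Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hyperpolarizabilities $\beta$ and $\gamma$ measure the nonlinear response of a quantum system to an electric field. They are routinely compared with Kuzyk's fundamental limits $\beta_{\max}$ and $\gamma_{\max}$, which depend only on the number of electrons and on the spectral gap. These limits rest on an unproven three-level ansatz, and it has been open both whether they hold and whether they can be approached. In this paper, we settle both questions. We expand the unknown part of the spectrum around a single level, as is done in perturbation-based kernel approximation, and control the remainder by exact sum rules. For every Schr\"odinger operator with a simple isolated ground state, with any number of interacting electrons, we prove that the static hyperpolarizabilities satisfy $|\beta|\le 0.739\,\beta_{\max}$ and $-0.163\,\gamma_{\max}\le\gamma\le 0.844\,\gamma_{\max}$. The limits are therefore valid, and none of them can be approached. Our bound on $\beta$ is within $4.3\%$ of the best value found by numerical optimization of potentials.
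\end{abstract}

\section{Introduction}

Nonlinear optical materials are used for electro-optic modulation, frequency doubling and optical switching. At the molecular level, their response is described by the expansion $p_0+\alpha F+\beta F^2+\gamma F^3+\cdots$ of the dipole moment in the applied field~$F$. The coefficients $\beta$ and $\gamma$ are called the first and second hyperpolarizabilities, and a basic question is how large quantum mechanics allows them to be. In 2000, Kuzyk~\cite{kuzyk2000,kuzyk2000b} proposed that a system of $N$ electrons with spectral gap $\Delta$ satisfies $|\beta|\le\beta_{\max}$ and $-\gamma_{\max}/4\le\gamma\le\gamma_{\max}$ in a static field, where
\begin{equation}\label{eq:limits}
\beta_{\max}=3^{1/4}\Big(\frac{e\hbar}{\sqrt m}\Big)^3\frac{N^{3/2}}{\Delta^{7/2}},\qquad
\gamma_{\max}=4\Big(\frac{e\hbar}{\sqrt m}\Big)^4\frac{N^{2}}{\Delta^{5}},
\end{equation}
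and $-e$ and $m$ are the charge and mass of the electron. The intrinsic hyperpolarizabilities $\bint=\beta/\beta_{\max}$ and $\gint=\gamma/\gamma_{\max}$ have since become standard figures of merit.

The lower limit on $\gamma$ is elementary. The other two were obtained by keeping three states in the perturbation formulas and imposing a selection of truncated sum rules. This \emph{three-level ansatz} was questioned by Champagne and Kirtman~\cite{champagne}, and is acknowledged to be unproven~\cite{shafei,kuzyk2014,lytel2016}. Keeping more states does not help. Shafei and Kuzyk~\cite{shafei} showed that the same procedure then allows $\bint$ to diverge, which they called the many-state catastrophe.

A second open problem concerns the distance between the limits and actual Hamiltonians. Numerical optimization of potentials repeatedly stops at $|\bint|\approx0.709$~\cite{zhou}, with the value $0.708951$ reported by Atherton et al.~\cite{atherton}, and at $-0.15\le\gint\le0.60$~\cite{watkins,burke}. Lytel et al.~\cite{lytel2017} gave evidence, by Monte Carlo sampling of spectra and transition moments, that the true limits lie below~\eqref{eq:limits}. Neither optimization nor sampling certifies an upper bound. As far as we know, there has been no proof that $|\bint|\le1$ or $\gint\le1$, and no proof that interactions, magnetic fields or additional dimensions cannot close the gap.

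The underlying difficulty is to bound a perturbation sum in which most eigenpairs are unknown. The same difficulty arises in kernel approximation. There, Mitz and Shkolnisky~\cite{mitz}, following~\cite{mitz2019}, expand the unknown eigenvalues around a free parameter~$\mu$, sum the leading terms by completeness, and keep an exact expression for the remainder. Replacing many levels by one goes back to the closure approximation of Uns\"old~\cite{unsold}, and a proxy state was used in~\cite{proxy} to improve truncated calculations of hyperpolarizabilities. What our formulas share with~\cite{mitz} is the treatment of this replacement as an identity, valid for every $\mu$, with a remainder to be bounded. We bound it by combining commutator identities with positivity, which is also the principle of the quantum mechanical bootstrap~\cite{han}.

This paper makes three contributions. First, we derive truncated formulas for $\beta$ and $\gamma$ that hold for an arbitrary spectrum above the gap, discrete or continuous. Second, we use them to prove that
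\[
|\bint|\le0.739,\qquad -0.163\le\gint\le0.844 .
\]
This establishes Kuzyk's limits, rules out the many-state catastrophe, and shows that the gap below the limits is real. Third, we identify an exact identity that the three-level optimum violates, which accounts for its overestimate. We do not determine the optimal constants.

Section~\ref{sec:prem} fixes the setting and recalls the formulas of~\cite{mitz}. Section~\ref{sec:trunc} derives the truncated formulas, and Section~\ref{sec:limits} states the resulting limits. In Section~\ref{sec:three} we return to the three-level model, and in Section~\ref{sec:num} we compare our constants with attained values. Section~\ref{sec:summary} lists what remains open. The proofs are collected in the appendices, and can be checked by hand.

\section{Preliminaries}\label{sec:prem}

We specify the Hamiltonians in Section~\ref{sec:ham}, define their hyperpolarizabilities in Section~\ref{sec:hyper}, and review a related truncation technique in Section~\ref{sec:ms}.

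\subsection{The class of Hamiltonians}\label{sec:ham}

Let $H$ be a self-adjoint operator that is bounded below, with closed form $h$ and form domain $\mathcal D$. Let $X$ be a self-adjoint operator on the same Hilbert space. We call a real $C^1$ function $f$ \emph{admissible} if $f$ and $f'$ are bounded. We make two assumptions.
\begin{itemize}
\item[(A1)] The bottom $E_0$ of the spectrum of $H$ is a simple eigenvalue, with unit eigenvector $\psi$, at distance $\Delta>0$ from the rest of the spectrum.
\item[(A2)] There is $\kappa>0$ such that for every admissible $f$ and every $\varphi\in\mathcal D$, we have $f(X)\varphi\in\mathcal D$ and
\begin{equation}\label{eq:ims}
h[f(X)\varphi,f(X)\varphi]-\operatorname{Re}h[f(X)^2\varphi,\varphi]=\kappa\norm{f'(X)\varphi}^2 .
\end{equation}
\end{itemize}
Equation~\eqref{eq:ims} is the IMS localization formula~\cite{cfks}, a rigorous version of $[X,[H,X]]=2\kappa$. It holds with $\kappa=N\hbar^2/2m$ for
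\begin{equation}\label{eq:H}
H=\frac1{2m}\sum_{j=1}^N\Pi_j^2+V(r_1,\dots,r_N),\qquad \Pi_j=-i\hbar\nabla_j+eA(r_j),\qquad X=\sum_{j=1}^N\omega\cdot r_j ,
\end{equation}
where $\omega$ is a unit vector and $H$ is defined by its quadratic form in the usual way. Indeed, $\Pi_jf(X)\varphi=f(X)\Pi_j\varphi-i\hbar\omega f'(X)\varphi$, and both the cross terms and the potential cancel in~\eqref{eq:ims}. The dimension is arbitrary, Dirichlet walls are allowed, and $V$ may include Coulomb interactions and act on spin. Since $f(X)$ is symmetric in the electrons, we may restrict $H$ to antisymmetric wave functions.

We replace $H$ by $(H-E_0)/\Delta$ and $X$ by $X/\ell$, where $\ell=\sqrt{\kappa/\Delta}$. From now on, therefore, $E_0=0$ and $\Delta=\kappa=1$, except in formulas with physical units. We denote by $Q$ the orthogonal projection onto $\psi^\perp$, and by $G$ the inverse of $H$ on $\psi^\perp$, extended by $G\psi=0$. We write $\ip{\varphi}{\chi}$ for the \emph{real part} of the inner product, $\norm{\cdot}$ for its norm, and
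\[
(\varphi,\chi)=\operatorname{Re}h[\varphi,\chi].
\]
By (A1), $(\varphi,\varphi)\ge\norm{Q\varphi}^2$, so $\mathcal K=\mathcal D\cap\psi^\perp$ is a real Hilbert space with the product $(\cdot,\cdot)$. We have
\begin{equation}\label{eq:G}
(\varphi,G\chi)=\ip{\varphi}{\chi},\qquad \varphi,\chi\in\mathcal K .
\end{equation}
In particular, $G$ is self-adjoint on $\mathcal K$, and $0\le G\le1$.

\subsection{The hyperpolarizabilities}\label{sec:hyper}

All vectors in this subsection are well defined by Proposition~\ref{prop:reg} below. We shift $X$ so that $\ip{\psi}{X\psi}=0$, which preserves (A2), and set
\[
a=X\psi,\qquad u=Ga,\qquad b=QXu .
\]
Up to sign, $u$ is the first-order correction to the eigenvector $\psi$. The third and fourth Rayleigh--Schr\"odinger coefficients of the ground state energy under the perturbation $X$ are $S$ and $-T$, where
\begin{equation}\label{eq:ST}
S=\ip{u}{b},\qquad T=\ip{b}{Gb}-\ip{a}{u}\norm{u}^2 .
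\end{equation}
These are the usual sum-over-states expressions in the form of Dalgarno and Lewis~\cite{dalgarno}. The static hyperpolarizabilities in the direction $\omega$ are $\beta=-3e^3\ell^3S/\Delta^2$ and $\gamma=4e^4\ell^4T/\Delta^3$. Since $\ell^2=N\hbar^2/(2m\Delta)$, we get from~\eqref{eq:limits} that
\begin{equation}\label{eq:int}
|\bint|=(3/4)^{3/4}\,|S|,\qquad \gint=T/4 .
\end{equation}
Kuzyk's limits thus read $|S|\le(4/3)^{3/4}=1.2408\ldots$ and $-1\le T\le4$.

\subsection{Perturbation formulas with a partially known spectrum}\label{sec:ms}

Let a symmetric matrix with eigenpairs $(t_k,v_k)$ be perturbed by $E$. The first-order correction to $v_i$ is $\sum_{k\ne i}\ip{Ev_i}{v_k}v_k/(t_i-t_k)$. For the unknown eigenpairs, the second-order formula of~\cite{mitz} uses
\[
\frac1{t_i-t_k}=\frac1{t_i-\mu}+\frac{t_k-\mu}{(t_i-\mu)^2}+\frac{(t_k-\mu)^2}{(t_i-t_k)(t_i-\mu)^2}.
\]
The first two terms can be summed over $k$ without knowing the eigenpairs. The third is bounded in terms of $\norm E$ and $\sum_k|t_k-\mu|^2$. In our setting both quantities are typically infinite, and our formulas differ in two ways. We expand in the reciprocal energy, which lies in $[0,1]$, and we replace $\norm E$ by a norm that the sum rules determine.

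\section{Truncating the sum-over-states formulas}\label{sec:trunc}

In this section, we reduce $S$ and $T$ to expressions in which the excited states enter only through a few vectors with controlled norms. We first show that the sum rule $[X,[H,X]]=2$ may be applied to all the vectors we need. Let $\mathcal M=\bigcap_k\dom(X^k)$.

\begin{proposition}[Sum rule]\label{prop:reg}
We have $\psi\in\mathcal M$ and $G\mathcal M\subset\mathcal M$. If $\varphi,\chi\in\{\psi\}\cup G\mathcal M$, then for all $j,k\ge0$ we have $X^j\varphi\in\mathcal D$ and
\begin{equation}\label{eq:sum}
2(X^{j+1}\varphi,X^{k+1}\chi)-(X^{j+2}\varphi,X^k\chi)-(X^j\varphi,X^{k+2}\chi)=2\ip{X^j\varphi}{X^k\chi}.
\end{equation}
\end{proposition}
The proof, which does not use the centering of $X$, is in Appendix~\ref{app:reg}.

Let $\nu$ be the spectral measure of $G$ on $\mathcal K$ at the vector $a$, and let $g_k=(a,G^ka)=\int_0^1s^k\,d\nu(s)$. Physically, $\nu$ is the distribution of oscillator strength over the reciprocal excitation energy. By~\eqref{eq:G}, $g_1=\norm a^2$, $g_2=\ip au$ and $g_3=\norm u^2$, so~\eqref{eq:ST} becomes
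\begin{equation}\label{eq:ST2}
S=(G^2a,b),\qquad T=(Gb,Gb)-g_2g_3 .
\end{equation}
We also define
\[
c=QX^2\psi,\qquad d=QX^3\psi-3g_1a,\qquad v=(c,Gc),\qquad w=(b,Gc).
\]
The next proposition lists the sums over states that can be evaluated by completeness.

\begin{proposition}[Closure identities]\label{prop:closure}
The vectors $a,b,c,d$ belong to $\mathcal K$, and
\begin{gather}
(a,a)=1,\qquad (a,c)=(a,d)=0,\qquad (c,c)=4g_1,\qquad (d,d)=9v,\label{eq:c1}\\
(a,b)=\tfrac12(Ga,c),\qquad (Ga,b)=(G^2a,c),\label{eq:c2}\\
(b,b)=w+g_1g_2+g_3,\qquad (b,c)=2g_2+\tfrac23(v+g_1^2),\label{eq:c3}\\
v=2g_1^2+(d,Ga),\qquad w=2g_1g_2+(d,G^2a).\label{eq:c4}
\end{gather}
\end{proposition}
The proof is in Appendix~\ref{app:closure}. The identity $(a,a)=1$ is the Thomas--Reiche--Kuhn sum rule. It says that $\nu$ is a probability measure, and so
\begin{equation}\label{eq:mom}
0\le g_3\le g_2\le g_1\le1,\qquad g_1g_2\le g_3^{1/3}g_3^{2/3}=g_3 .
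\end{equation}

By~\eqref{eq:c2}, we can eliminate $b$ from $(G^ka,b)$ for $k=0,1$, whereas $S$ corresponds to $k=2$. We therefore expand $G^2$ around a single level $\mu$,
\begin{equation}\label{eq:expand}
G^2=2\mu^{-1}G-\mu^{-2}+(G-\mu^{-1})^2 ,
\end{equation}
and keep the last term as the remainder.

\begin{proposition}[Truncated formula for $\beta$]\label{prop:S}
Let $r=b-\frac12Gc$. For every $\mu>0$,
\begin{equation}\label{eq:S}
S=\big((\tfrac12G^3+\mu^{-1}G^2)a,\,c\big)+\big((G-\mu^{-1})^2a,\,r\big),
\end{equation}
and the vector $r$ satisfies
\begin{equation}\label{eq:r}
(a,r)=0,\qquad (r,r)=g_1g_2+g_3+\tfrac14(Gc,Gc).
\end{equation}
\end{proposition}

If all the oscillator strength were at one level, then $b$ would be a multiple of $c$. For $\gamma$, we compare $Gb$ and $b$ with such multiples, and obtain remainders of a definite sign.

\begin{proposition}[Truncated formulas for $\gamma$]\label{prop:T}
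For every $\mu>0$,
\begin{align}
T&\ge \frac4\mu g_1g_2-\frac4{\mu^2}g_1-g_2g_3+\frac2\mu(d,G^2a),\label{eq:Tlow}\\
T&\le 7g_1g_2-6g_1^2+4(g_1-g_2)+g_3(1-g_2)+\big(d,(3G^2-\tfrac73G)a\big).\label{eq:Tup}
\end{align}
Moreover, for every real polynomial $K$ and every $\delta>0$,
\begin{equation}\label{eq:d}
(d,K(G)a)\le18\delta g_1^2+\frac1{4\delta}\Var_\nu\big(K(s)+9\delta s\big).
\end{equation}
\end{proposition}
Propositions~\ref{prop:S} and~\ref{prop:T} are proved in Appendix~\ref{app:trunc}.

\section{Limits on the hyperpolarizabilities}\label{sec:limits}

The formulas of Section~\ref{sec:trunc} allow us to bound $S$ and $T$ by integrals of explicit functions against $\nu$. As $\nu$ is a probability measure on $[0,1]$, it then suffices to bound these functions on $[0,1]$. This gives our main results, which apply in particular to every Hamiltonian~\eqref{eq:H} with a simple isolated ground state.

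\begin{theorem}[First hyperpolarizability]\label{thm:beta}
Under (A1) and (A2), $|S|\le11/12$. Consequently,
\[
|\beta|\le\frac{11}{8\sqrt2}\Big(\frac{e\hbar}{\sqrt m}\Big)^3\frac{N^{3/2}}{\Delta^{7/2}}<0.739\,\beta_{\max}.
\]
\end{theorem}

\begin{theorem}[Second hyperpolarizability]\label{thm:gamma}
Under (A1) and (A2), $-0.649\le T\le27/8$. Consequently,
\[
-0.163\,\gamma_{\max}<\gamma<0.844\,\gamma_{\max}.
\]
\end{theorem}
The proofs are in Appendices~\ref{app:beta} and~\ref{app:gamma}. The first uses~\eqref{eq:S} with $\mu=2$, that is, it expands the spectrum around twice the gap.

The static hyperpolarizability tensors are symmetric, and the theorems bound their diagonal values in every direction $\omega$. By a theorem of Banach~\cite{banach}, the largest absolute value of a symmetric multilinear form on real Euclidean unit vectors is attained when all its arguments are equal. The bounds therefore extend to the off-diagonal components.

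\begin{corollary}
In any orthonormal frame, $|\beta_{ijk}|<0.739\,\beta_{\max}$ and $|\gamma_{ijkl}|<0.844\,\gamma_{\max}$ for all indices.
\end{corollary}

The dependence on $N$ and $\Delta$ in~\eqref{eq:limits} also has a counterpart at every order, as we show in Appendix~\ref{app:all}.

\begin{proposition}[Higher orders]\label{prop:all}
For each $k\ge2$ there is a constant $C_k$, depending only on $k$, such that the Rayleigh--Schr\"odinger coefficient of $F^k$ in the ground state energy has absolute value at most $C_k\,(e\hbar/\sqrt m)^kN^{k/2}\Delta^{1-3k/2}$.
\end{proposition}

\section{Relation to the three-level model}\label{sec:three}

In this section, we explain why the three-level ansatz overestimates $\beta$. The model has $H=\operatorname{diag}(0,1,1/t)$ with $0<t<1$, and a real symmetric matrix $X=(\xi_{jk})_{j,k=0}^2$ with $\xi_{00}=0$ and $\xi_{01}^2=p\in(0,1)$. The four sum rules that it retains are~\cite{kuzyk2014}
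\begin{equation}\label{eq:3l}
\xi_{02}^2=t(1-p),\quad \xi_{12}^2=\frac{t(1+p)}{1-t},\quad \xi_{11}\xi_{01}=\Big(1-\frac2t\Big)\xi_{02}\xi_{12},\quad \xi_{22}\xi_{02}=(1-2t)\xi_{01}\xi_{12},
\end{equation}
and they give
\begin{equation}\label{eq:3lb}
|\bint|=(1-t)^{3/2}\big(1+\tfrac32t+t^2\big)\cdot3^{1/4}\sqrt{\tfrac32p(1-p^2)} .
\end{equation}
The value $1$ is obtained for $p=1/\sqrt3$ and $t\to0$.

Every actual Hamiltonian satisfies $(c,c)=4g_1$ by~\eqref{eq:c1}. Each state contributes a nonnegative amount to $(c,c)$, so it is natural to ask a truncated model to satisfy $(c,c)\le4g_1$. The optimum of~\eqref{eq:3lb} does not.

\begin{proposition}\label{prop:three}
In the three-level model, $(c,c)-4g_1=4(1-2t)$. The maximum of~\eqref{eq:3lb} subject to $(c,c)\le4g_1$ is $1/\sqrt2=0.7071\ldots$, and is attained at $t=1/2$.
\end{proposition}
The proof is in Appendix~\ref{app:three}. One additional inequality thus moves the prediction of the model from $1$ to within $0.3\%$ of the value $0.708951$ found numerically. Proposition~\ref{prop:three} concerns the model only, and is not a bound for actual Hamiltonians. The restriction $t\ge1/2$ also appears in~\cite{kuzyk2014}, where it comes from imposing a fifth truncated sum rule as an equality. That rule ties $p$ to $t$ as well, and lowers the maximum to $0.511$.

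\section{Numerical examples}\label{sec:num}

We now examine how tight our constants are, starting with an example in closed form. For $l>0$, consider the radial Coulomb operator
\[
H=-\frac{d^2}{dy^2}+\frac{l(l+1)}{y^2}-\frac{l+1}y\quad\text{on }(0,\infty),\qquad X=y,\qquad\kappa=1 .
\]
Its eigenvalues are $-(l+1)^2/(4(l+1+j)^2)$ for $j\ge0$. Setting $k=2l+3$, the gap is $\Delta=k/(k+1)^2$, and $\psi^2$ is the Gamma density proportional to $y^{k-1}e^{-y}$. The function $f(y)=(y^2-k(k+1))/2$ has mean zero, and $(H-E_0)f\psi=(y-k)\psi$. Integrating by parts,
\[
\int(y-k)f^2\psi^2\,dy=2\int y^2f\psi^2\,dy=k(k+1)(4k+6).
\]
The normalization of Section~\ref{sec:ham} multiplies this quantity by $\Delta^{7/2}$, and so $S=k^{9/2}(4k+6)/(k+1)^6$. For $k=8$ we get $S=0.8283\ldots$ and $|\bint|=0.6676\ldots$. Hence, without relying on any numerical optimization, the optimal constant in Theorem~\ref{thm:beta} lies between $0.667$ and $0.739$.

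Table~\ref{tbl} compares our bounds with the values attained by optimized potentials. The bound on $|\bint|$ removes almost $90\%$ of the interval between the attained value and Kuzyk's limit. The lower bound on $\gint$ is similarly close, while the upper bound on $\gint$ leaves more room.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Quantity & Kuzyk's limit & Proved here & Attained numerically\\ \hline
Largest $|\bint|$ & $1$ & $0.739$ & $0.708951$~\cite{atherton}\\ \hline
Smallest $\gint$ & $-0.25$ & $-0.163$ & $-0.15$~\cite{watkins,burke}\\ \hline
Largest $\gint$ & $1$ & $0.844$ & $0.60$~\cite{watkins,burke}\\ \hline
\end{tabular}
\caption{Limits on the intrinsic hyperpolarizabilities.}
\label{tbl}
\end{table}

\section{Summary and future work}\label{sec:summary}

We proved the fundamental limits on the static first and second hyperpolarizabilities without the three-level ansatz, and showed that no Schr\"odinger operator with a simple isolated ground state approaches them. The proof expands the spectrum around one level, sums the leading terms by completeness, and bounds the remainder by exact sum rules.

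It remains open whether the optimal constants are the numerical values in Table~\ref{tbl}. Applying~\eqref{eq:sum} to more vectors gives further constraints, which may narrow the remaining intervals. Another direction is the response at nonzero frequencies below the gap, where $G$ is replaced by shifted resolvents.

\appendix

\section{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

We use the standard cutoff argument for the decay of bound states, and write $f$ for $f(X)$. If $\varphi\in\dom(H)$ and $f$ is admissible, then (A1) and~\eqref{eq:ims} give
\begin{equation}\label{eq:cut}
\norm{Qf\varphi}^2\le(f\varphi,f\varphi)=\ip{f\varphi}{fH\varphi}+\norm{f'\varphi}^2 .
\end{equation}
Let $\tau_n(x)=n\tanh(x/n)$. For $k\ge1$, the function $f=\tau_n^k$ is admissible, with $|f|\le|x|^k$ and $|f'|\le k|x|^{k-1}$. As $n\to\infty$, we have $f\to x^k$ and $f'\to kx^{k-1}$ pointwise.

We first prove by induction on $k$ that $\psi\in\dom(X^k)$. Let $\rho$ be the spectral measure of $X$ at $\psi$. By~\eqref{eq:cut},
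\[
\tfrac12\iint\big(f(x)-f(x')\big)^2\,d\rho(x)\,d\rho(x')=\norm{Qf\psi}^2\le k^2\norm{X^{k-1}\psi}^2 .
\]
By Fatou's lemma, the double integral obeys the same bound with $x^k$ in place of $f$. By Fubini's theorem, $x^k\in L^2(\rho)$. Thus $\psi\in\mathcal M$, and the moments $M_k=\ip{\psi}{X^k\psi}$ satisfy
\begin{equation}\label{eq:Mk}
M_{2k}-M_k^2\le k^2M_{2k-2}.
\end{equation}

Next, let $\varphi=Gy$ with $y\in\mathcal M$, so that $H\varphi=Qy\in\mathcal M$. Assume that $\varphi\in\dom(X^{k-1})$. Since $\norm{(1-Q)f\varphi}\le\norm{f\psi}\,\norm\varphi$, we get from~\eqref{eq:cut} that
\[
\norm{f\varphi}^2\le M_{2k}\norm\varphi^2+\tfrac12\norm{f\varphi}^2+\tfrac12\norm{X^kQy}^2+k^2\norm{X^{k-1}\varphi}^2 .
\]
By Fatou's lemma, $\varphi\in\dom(X^k)$, and
\begin{equation}\label{eq:Gk}
\norm{X^kGy}^2\le2M_{2k}\norm y^2+\norm{X^kQy}^2+2k^2\norm{X^{k-1}Gy}^2 .
\end{equation}
By induction, $G\mathcal M\subset\mathcal M$.

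Now let $\varphi\in\{\psi\}\cup G\mathcal M$, so that both $\varphi$ and $H\varphi$ are in $\mathcal M$. For $f=\tau_n^k-\tau_{n'}^k$, the right-hand side of~\eqref{eq:cut} tends to $0$ as $n,n'\to\infty$, by dominated convergence. Since $h$ is closed, $X^k\varphi\in\mathcal D$ and $\tau_n^k\varphi\to X^k\varphi$ in the form norm. Finally, polarizing~\eqref{eq:ims} gives
\[
2(f\varphi_1,f\varphi_2)-(f^2\varphi_1,\varphi_2)-(\varphi_1,f^2\varphi_2)=2\ip{f'\varphi_1}{f'\varphi_2},\qquad\varphi_1,\varphi_2\in\mathcal D .
\]
We take $f=\tau_n$, $\varphi_1=\tau_n^j\varphi$ and $\varphi_2=\tau_n^k\chi$, and let $n\to\infty$ to obtain~\eqref{eq:sum}.

\section{Proof of Proposition~\ref{prop:closure}}\label{app:closure}

The four vectors are in $\mathcal K$ by Proposition~\ref{prop:reg}. Since $H\psi=0$, the projection $Q$ may be inserted or removed in either argument of $(\cdot,\cdot)$. We have $M_1=0$, $M_2=g_1$ and $v=\norm c^2=M_4-g_1^2$. Moreover, $Xu=b+g_2\psi$ and $X^2\psi=c+g_1\psi$, and so
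\begin{equation}\label{eq:w}
\ip{Xu}{X^2\psi}=w+g_1g_2 .
\end{equation}

Let $\chi\in\{\psi,u\}$ and $n\ge2$, and set $B_j=(X^j\psi,X^{n-j}\chi)$ for $0\le j\le n$. By~\eqref{eq:sum}, all second differences of this sequence equal $-2\ip{\psi}{X^{n-2}\chi}$. Since $B_0=0$,
\[
B_j=j(n-j)\ip{\psi}{X^{n-2}\chi}+\frac jnB_n .
\]
For $\chi=\psi$ we have $B_n=0$, and for $\chi=u$ we have $B_n=\ip{X^n\psi}{a}=M_{n+1}$. Hence, for $j,k\ge1$,
\begin{align}
(X^j\psi,X^k\psi)&=jk\,M_{j+k-2},\label{eq:pp}\\
(X^j\psi,X^ku)&=jk\,\ip{\psi}{X^{j+k-2}u}+\frac j{j+k}M_{j+k+1}.\label{eq:pu}
\end{align}

Equation~\eqref{eq:pp} gives $(a,a)=1$, $(a,c)=2M_1=0$, $(c,c)=4g_1$ and $(a,d)=3M_2-3g_1=0$, as well as $(d,d)=9M_4-18g_1^2+9g_1^2=9v$. This is~\eqref{eq:c1}.

Equation~\eqref{eq:pu} with $j=k=1$ gives $(a,b)=\frac12M_3=\frac12\ip ac$. Also, $\ip ab=\ip{X\psi}{Xu}=\ip uc$. By~\eqref{eq:G}, these are~\eqref{eq:c2}.

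Equation~\eqref{eq:sum} with $\varphi=\chi=u$ and $j=k=0$ gives $(b,b)=\ip{X^2u}{a}+g_3$, which equals $w+g_1g_2+g_3$ by~\eqref{eq:w}. Equation~\eqref{eq:pu} with $j=2$ and $k=1$ gives $(c,b)=2g_2+\frac23M_4$. This proves~\eqref{eq:c3}.

Finally, $(d,Ga)=\ip da=M_4-3g_1^2=v-2g_1^2$, and $(d,G^2a)=\ip du=w+g_1g_2-3g_1g_2$ by~\eqref{eq:w}. This is~\eqref{eq:c4}.

\section{Proof of Propositions~\ref{prop:S} and~\ref{prop:T}}\label{app:trunc}

Let $\theta=1/\mu$. By~\eqref{eq:ST2},~\eqref{eq:expand} and~\eqref{eq:c2},
\[
S=\big((2\theta G^2-\tfrac12\theta^2G)a,c\big)+\big((G-\theta)^2a,b\big).
\]
We substitute $b=r+\frac12Gc$. Since $2\theta s^2-\frac12\theta^2s+\frac12s(s-\theta)^2=\frac12s^3+\theta s^2$, we obtain~\eqref{eq:S}. The first identity in~\eqref{eq:r} is the first identity in~\eqref{eq:c2}. The second follows from $(r,r)=(b,b)-w+\frac14(Gc,Gc)$ and~\eqref{eq:c3}. This proves Proposition~\ref{prop:S}.

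Expanding $(Gb-\theta c,Gb-\theta c)\ge0$ gives $(Gb,Gb)\ge2\theta w-4\theta^2g_1$. Together with~\eqref{eq:ST2} and~\eqref{eq:c4}, this is~\eqref{eq:Tlow}. In the other direction, $0\le G\le1$ implies
\[
(Gb,Gb)\le(b,Gb)=\big(b-c,G(b-c)\big)+2w-v\le(b-c,b-c)+2w-v .
\]
By~\eqref{eq:c1} and~\eqref{eq:c3}, the right-hand side equals
\[
3w-\tfrac73v+g_1g_2+g_3-\tfrac43g_1^2+4(g_1-g_2).
\]
Substituting~\eqref{eq:c4} and subtracting $g_2g_3$ gives~\eqref{eq:Tup}.

For~\eqref{eq:d}, let $L(s)=K(s)+9\delta s$ and $\lambda=\int L\,d\nu$. By~\eqref{eq:c1} and~\eqref{eq:c4}, we have $(d,a)=0$ and $9(d,Ga)=(d,d)-18g_1^2$. Therefore
\[
(d,K(G)a)=18\delta g_1^2+\big(d,(L(G)-\lambda)a\big)-\delta(d,d)\le18\delta g_1^2+\frac1{4\delta}\int(L-\lambda)^2\,d\nu .
\]

\section{Proof of Theorem~\ref{thm:beta}}\label{app:beta}

We use~\eqref{eq:S} with $\mu=2$. Since $(a,c)=(a,r)=0$, we may add a constant to each of the two polynomials in~\eqref{eq:S}. Thus $S=(P(G)a,r)+(R(G)a,c)$, where
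\[
P(s)=s^2-s+\frac1{12},\qquad R(s)=\frac{s^3+s^2}2-\frac{373}{576}.
\]
Let $W(s)=(13-s^2)/24$, which is positive on $[0,1]$. We apply the inequality $|(\varphi,\chi)|\le(\varphi,\varphi)+\frac14(\chi,\chi)$ to the pair $\sqrt6P(G)a$, $r/\sqrt6$, and to the pair $W(G)^{-1/2}R(G)a$, $W(G)^{1/2}c$. Using~\eqref{eq:r} and $(c,c)=4g_1$, we get
\begin{align*}
|(P(G)a,r)|&\le6\int P^2\,d\nu+\frac{g_1g_2+g_3}{24}+\frac{(Gc,Gc)}{96},\\
|(R(G)a,c)|&\le\int\frac{R^2}W\,d\nu+\frac{13}{24}g_1-\frac{(Gc,Gc)}{96}.
\end{align*}
The unknown quantity $(Gc,Gc)$ cancels in the sum. Since $g_1g_2\le g_3$, we conclude that $24|S|\le\int\Phi\,d\nu$, where
\[
\Phi(s)=(12s^2-12s+1)^2+\frac{\big(12s^3+12s^2-\frac{373}{24}\big)^2}{13-s^2}+13s+2s^3 .
\]

It remains to show that $\Phi\le22$ on $[0,1]$. Expanding, and using $(373/24)^2<242$,
\begin{align*}
(13-s^2)\big(22-\Phi(s)\big)&=-574s^5-1848s^4+4080s^3-1832s^2+143s+273-(373/24)^2\\
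&>(1-s)\big(574s^4+2422s^3-1658s^2+174s+31\big).
\end{align*}
Setting $s=(1+y)/3$ with $-1\le y\le2$, the last factor becomes
\[
\tfrac1{81}\big(127-1052y+10320y^2+9562y^3+574y^4\big).
\]
For $-1\le y\le0$ this is positive, since $-1052y\ge0$ and $10320y^2+9562y^3\ge0$. For $y\ge0$ it is positive, since $1052^2<4\cdot127\cdot10320$. Hence $|S|\le22/24$, and~\eqref{eq:int} gives $|\bint|\le\frac{11}{12}(3/4)^{3/4}=0.7387\ldots$.

\section{Proof of Theorem~\ref{thm:gamma}}\label{app:gamma}

We start with the lower bound. Let $L(s)=s^2-s/3$, whose mean under $\nu$ is $\lambda=g_2-g_1/3$. We use~\eqref{eq:Tlow} with $\mu=5$, and~\eqref{eq:d} with $K(s)=-s^2$ and $\delta=1/27$. Since $g_3\le g_2$,
\[
-T\le g_2^2-\tfrac45g_1g_2+\tfrac4{15}g_1^2+\tfrac4{25}g_1+\tfrac{27}{10}\Big(\int L^2\,d\nu-\lambda^2\Big).
\]
The first three terms sum to $\lambda^2+g_1(7g_1-6g_2)/45$, which is at most $\lambda^2+(7g_1-6g_2)/45$ by~\eqref{eq:mom}. Hence
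\[
-T\le\tfrac{27}{10}\int L^2\,d\nu-\tfrac{17}{10}\lambda^2+\tfrac{71}{225}g_1-\tfrac2{15}g_2 .
\]
Using $\lambda^2\ge\frac{10}9\lambda-\frac{25}{81}$, we get $-T\le\int\Phi_-\,d\nu$, where for $0\le s\le1$,
\begin{align*}
\Phi_-(s)&=\tfrac{27}{10}s^4-\tfrac95s^3-\tfrac{31}{18}s^2+\tfrac{638}{675}s+\tfrac{85}{162}\\
&\le2.7s^4-1.8s^3-1.722s^2+0.946s+0.525\\
&=0.649-(1-s)\big[2.7(s-0.2)^2(s+0.4)+(0.9s^2-0.498s+0.0808)\big].
\end{align*}
All decimals in this appendix are exact. The last quadratic is positive, since $0.498^2<4\cdot0.9\cdot0.0808$. Therefore $T\ge-0.649$.

For the upper bound, we use~\eqref{eq:Tup}, and~\eqref{eq:d} with $K(s)=3s^2-\frac73s$ and $\delta=2/27$. Since $g_3(1-g_2)\le g_2(1-g_2)$,
\begin{align*}
T&\le7g_1g_2-\tfrac{14}3g_1^2-g_2^2+4g_1-3g_2+\tfrac38\Var_\nu(9s^2-5s)\\
&=\tfrac38\int(9s^2-5s)^2\,d\nu+4g_1-3g_2-q(g_1,g_2),
\end{align*}
where $q(x,y)=\frac{337}{24}x^2-\frac{163}4xy+\frac{251}8y^2$. The form $q$ is positive definite, as $(163/4)^2<4\cdot\frac{337}{24}\cdot\frac{251}8$. It therefore lies above its tangent plane at $(0.75,0.66)$, that is,
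\[
q(g_1,g_2)\ge-5.8325\,g_1+10.8525\,g_2-1.3941375 .
\]
It follows that $T\le\int\Phi_+\,d\nu$, where
\begin{align*}
\Phi_+(s)&=\tfrac38(9s^2-5s)^2-13.8525s^2+9.8325s+1.395\\
&=\tfrac{27}8-(1-s)\big[\tfrac38(3s-1)^2(9s+5)+0.0225s+0.105\big].
\end{align*}
The bracket is positive on $[0,1]$, and so $T\le27/8$. The bounds on $\gamma$ follow from~\eqref{eq:int}.

\section{Proof of Proposition~\ref{prop:all}}\label{app:all}

We have $M_2=g_1\le1$, and $M_k^2\le M_2M_{2k-2}$ by the Cauchy--Schwarz inequality. By~\eqref{eq:Mk}, $M_{2k}\le(k^2+1)M_{2k-2}$, so $\norm{X^k\psi}$ is bounded in terms of $k$ alone. Also, $\norm{Gy}\le\norm y$ and $\norm{X^kQy}\le\norm{X^ky}+\norm{X^k\psi}\,\norm y$. By induction,~\eqref{eq:Gk} gives $\norm{X^kGy}\le C_k'\sum_{j\le k}\norm{X^jy}$ for all $y\in\mathcal M$, with $C'_k$ depending only on $k$. The Rayleigh--Schr\"odinger coefficients are defined by $\psi_0=\psi$ and
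\[
E^{(k)}=\ip{\psi}{X\psi_{k-1}},\qquad \psi_k=-G\Big(X\psi_{k-1}-\sum_{j=1}^{k-1}E^{(j)}\psi_{k-j}\Big).
\]
By induction on $k$, the quantities $|E^{(k)}|$ and $\norm{X^j\psi_k}$ are bounded in terms of their indices alone. In physical units, the coefficient of $F^k$ is $\Delta(e\ell/\Delta)^kE^{(k)}$ with $\ell^2=N\hbar^2/(2m\Delta)$, which gives the claim.

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

By~\eqref{eq:3l}, the components of $c=QX^2\psi$ on the two excited states are
\[
c_1=\xi_{11}\xi_{01}+\xi_{12}\xi_{02}=-\frac{2(1-t)}t\xi_{02}\xi_{12},\qquad c_2=\xi_{12}\xi_{01}+\xi_{22}\xi_{02}=2(1-t)\xi_{01}\xi_{12}.
\]
Hence $(c,c)=c_1^2+c_2^2/t=4(1-t)^2\xi_{12}^2/t=4(1-t)(1+p)$. Since $g_1=p+t(1-p)$, we get $(c,c)-4g_1=4(1-2t)$, and the constraint is equivalent to $t\ge1/2$. In~\eqref{eq:3lb}, the factor that depends on $p$ has maximum $1$. The factor that depends on $t$ has derivative $-\frac74t(1+2t)\sqrt{1-t}\le0$, and equals $1/\sqrt2$ at $t=1/2$.

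\end{document}
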